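\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\TV}{d_{TV}}

\begin{document}

\title[What a noisy Harris path reveals]{What a noisy Harris path reveals about\\ a conditioned Galton-Watson tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Galton-Watson tree conditioned on having $n$ nodes is observed through its Harris path, corrupted by Gaussian noise with standard deviation $s$. We determine what can be learned about the birth distribution. Up to logarithmic factors there are exactly four thresholds: the variance is recoverable up to $s=n$, the third moment up to $s=n^{1/2}$, the fourth moment up to $s=n^{1/3}$, and the whole distribution up to $s=n^{1/4}$. Explicit estimators are constructed and shown to be minimax up to logarithms. Above each threshold, birth distributions which share the lower moments are proved to be indistinguishable in total variation.
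\end{abstract}

\maketitle

\section{Introduction}

Hierarchical data are often analyzed through a curve, the Harris path, which records the heights met along the contour of the tree. A tree can then be treated as a signal, and it can be corrupted like one. The aim of this paper is to determine what can still be learned about the law of a random tree when this signal is noisy.

Let $\tau_n$ be a Galton-Watson tree conditioned on having $n$ nodes, with a critical birth distribution $\mu$ of variance $\sigma^2$. Aldous \cite{Al93} proved that its Harris path $\mathcal H[\tau_n]$, rescaled by $2n$ in time and $\sqrt n$ in space, converges to $2/\sigma$ times a Brownian excursion. Bharath et al.\ \cite{BKDRB} and Aza\"{\i}s, Genadot and Henry \cite{AGH} based statistical procedures for forests on this limit. The latter authors point out that $\sigma$ is the only parameter the limit gives access to. Their main argument for using the path comes from simulations: their estimators resist an additive Gaussian noise, under which numbers of children cannot be counted any more \cite[Subsection 5.3]{AGH}. We study this observation scheme for a single tree,
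\begin{equation}\label{eq:model}
Y_t=\mathcal H[\tau_n](t)+s\,\zeta_t,\qquad 1\le t\le 2n-1,
\end{equation}
where the $\zeta_t$'s are independent standard Gaussian variables and $s$ is known. Is $\sigma$ really all that survives the noise?

We answer this question for aperiodic birth distributions with an exponential moment. Up to powers of $\log n$, the result is as follows.
\begin{center}
\begin{tabular}{l|c|c}
Quantity & Minimax rate & Recoverable up to\\ \hline
Variance & $(s/n)^{1/2}$ & $s=n$\\
Third moment & $(s^2/n)^{1/2}$ & $s=n^{1/2}$\\
Fourth moment & $(s^3/n)^{1/2}$ & $s=n^{1/3}$\\
Every mass $\mu(l)$ & $(s^4/n)^{1/2}$ & $s=n^{1/4}$
\end{tabular}
\end{center}
The list is complete. If two birth distributions first differ at their $k$-th moment, the noise level at which they become indistinguishable is $n^{1/(\min(k,5)-1)}$ (Theorem \ref{thm:phase}).

The exponents can be guessed. Averaged over $s$ steps, the noise is as large as the fluctuations of the path, so one effectively observes $n/s$ blocks. The $k$-th moment should perturb the law of a block by $s^{-(k-2)/2}$, for a total information $n/s^{k-1}$. This sequence stops at $k=5$ because the autocovariances of the steps can be estimated with error $s^2/\sqrt n$, and they turn out to determine $\mu$ (Proposition \ref{prop:cov}).

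The closest earlier results concern simpler models. The first line of the table is the rate found by Gloter and Jacod \cite{GJ} for the volatility of a noisy diffusion (see also \cite{Re}), so it is the one that Aldous' theorem suggests. The other three lines concern information which is absent from the Brownian limit. Lockhart \cite{Lo} showed that generation sizes of a supercritical process identify essentially nothing beyond two moments (see \cite{BHK} for extensions). Duval \cite{Du}, following \cite{DH}, showed that sparsely sampled compound Poisson processes whose jumps share enough moments are indistinguishable. These models are Markovian, whereas the Harris path in general is not. Path approximations in the spirit of \cite{MM} do not suffice either: a coupling of two Harris paths with uniform error $e$ bounds the total variation between the observations by $e\sqrt n/s$, which says nothing below $s=\sqrt n$ even if $e$ is bounded. We know of no earlier result on the last three lines of the table.

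Our estimators use pre-averaging \cite{JLMPV} and a combination of several scales \cite{Zh}, two devices from volatility estimation. Most of the work lies in the lower bounds. We cut the tree into pieces of size slightly less than $s$, which can be resampled without moving the rest of the path. A surgery on trees shows that, inside a piece, the score is almost uncorrelated with the heights at a few given times. A Hermite expansion then transfers this to the noisy piece, as in the moment matching method for Gaussian mixtures \cite{LNS,CL}.

The paper is organized as follows. Section \ref{s:gw} collects estimates on Galton-Watson trees. The estimators are built in Section \ref{s:estim}. Section \ref{s:main} contains the main results. They rely on a bound on the score which is proved in Section \ref{s:score}.

\section{Conditioned Galton-Watson trees}\label{s:gw}

\subsection{Definition and conventions}

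Trees are rooted and ordered. For a node $v$ of $\tau$, we denote by $h(v)$ its distance to the root, by $\xi_v$ its number of children and by $\tau[v]$ the subtree of its descendants. The contour of $\tau$ visits $2\#\tau-1$ \emph{corners}, of which $\xi_v+1$ belong to $v$. The Harris path $\mathcal H[\tau](t)$ is one plus the height of the $t$-th corner.

A birth distribution $\mu$ on $\N=\{0,1,\dots\}$ is \emph{admissible} if it has mean $1$, variance $\sigma^2>0$ and a finite exponential moment, and if its support has greatest common divisor $1$. We write $f$ for its generating function, $m_k$ for its $k$-th moment and $f_j=\sum_l\binom lj\mu(l)$, so that $\sigma^2=2f_2$. From now on $\tau$ is a Galton-Watson tree with birth distribution $\mu$, and $\tau_n$ is $\tau$ conditioned on $\#\tau=n$. The law of \eqref{eq:model} is denoted by $\prob^{n,s}_\mu$. Nodes may carry i.i.d.\ labels. In particular, we regard the noise variables at the corners of $v$ as part of the label of $v$.

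Throughout, $n$ is large and $\Lambda=\lceil\log^2n\rceil$. A quantity is \emph{negligible} if it is $O(e^{-c\Lambda})$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $A\lesssim B$ if $A\le C\Lambda^aB$ for an absolute constant $a$. The constants $c,C>0$ may depend on $\mu$. They are uniform when $\mu$ ranges over the segment between two admissible distributions, because exponential moments are bounded on such a segment and each of its elements dominates half of an endpoint.

Let $p_N(x)$ be the probability that $N$ independent variables with law $\mu$ sum to $N-x$, and $q_N(x)$ the probability that $x$ independent copies of $\tau$ have $N$ nodes in total. The Otter-Dwass formula \cite{Dw} reads $q_N(x)=\frac xNp_N(x)$ for $N\ge1$. By the local limit theorem,
\begin{equation}\label{eq:size}
\prob(\#\tau=n)\asymp n^{-3/2},\qquad \prob(\#\tau\ge t)\asymp t^{-1/2}.
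\end{equation}
Thus a property which holds w.o.p.\ for $\tau$ holds w.o.p.\ for $\tau_n$, and even simultaneously for all the subtrees $\tau_n[v]$. We denote by $\nabla$ the forward difference operator.

\begin{lemma}\label{lem:llt}
Let $N\ge\Lambda^{30}$ and $0\le x\le\Lambda^4\sqrt N$. Then
\begin{equation}\label{eq:llt}
p_N(x)=(2\pi\sigma^2N)^{-1/2}\exp\Big(-\frac{x^2}{2\sigma^2N}+O(\Lambda^{-3})\Big).
\end{equation}
Moreover, for $1\le d\le\sqrt N/\Lambda^4$, $0\le m\le5$ and all $i\ge0$,
\begin{equation}\label{eq:diff}
|\nabla^mq_N(x+i)|\le C(1+i)\,d^{-m}\,\frac{x+d}{N}\,p_N(x).
\end{equation}
\end{lemma}
\textit{Proof.} Let $\Xi(\vartheta)=\log\sum_l\mu(l)e^{\vartheta(1-l)}$ and choose $\vartheta$ with $\Xi'(\vartheta)=x/N$. Then $0\le\vartheta\le Cx/N\le C/d$ and $p_N(x')=e^{N\Xi(\vartheta)-\vartheta x'}\tilde p_N(x')$, where $\tilde p_N$ is the law of the tilted sum. The characteristic function of a tilted step is bounded by $e^{-ct^2}$ on $[-\pi,\pi]$. Fourier inversion gives
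$$\tilde p_N(x)=(2\pi N\Xi''(\vartheta))^{-1/2}\big(1+O(N^{-1/2})\big),\qquad \|\nabla^m\tilde p_N\|_\infty\le CN^{-(m+1)/2}.$$
Since $N\Xi(\vartheta)-\vartheta x=-x^2/(2\sigma^2N)+O(x^3/N^2)$, we get \eqref{eq:llt}. The Leibniz rule gives $|\nabla^mp_N(x+i)|\le Cd^{-m}p_N(x)$ for all $i\ge0$, and a second application gives \eqref{eq:diff}.\hfill$\Box$

\subsection{From flagged corners to skeletons}\label{ss:skel}

We use the classical decomposition of a tree along finitely many ancestral lines (see for instance \cite{Gi}). Suppose that \emph{flags} are planted in some corners, and consider a subtree containing the root and the flagged nodes, called the \emph{skeleton}.
\begin{itemize}[label={$\diamond$}]
\item The \emph{items} of a node of the skeleton are its flags and its children in the skeleton, ordered from left to right.
\item A node with $j$ items has $j+1$ \emph{sectors}, delimited by the items. Its children outside the skeleton lie in these sectors and are called \emph{slots}.
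\item The flags cut the contour into time intervals called \emph{faces}. Each sector lies in one face.
\item A node is \emph{plain} if its only item is a child.
\end{itemize}
A plain node with $a$ slots on the left and $b$ on the right has weight $\mu(a+b+1)$. By criticality,
\begin{equation}\label{eq:plain}
\sum_{a,b\ge0}\mu(a+b+1)=1,
\end{equation}
and under this law $a$ and $b$ both have mean $f_2>0$.

\subsection{The stationary Harris path}

The following infinite tree is a version of the invariant tree of \cite{Al91}. A node with a distinguished corner has $a$ children before this corner and $b$ after it with probability $\mu(a+b)/2$. It has an infinite line of ancestors, whose numbers of left and right slots are independent with law \eqref{eq:plain}. Independent copies of $\tau$ are grafted on all the children off the line. Let $(\HH_t)_{t\in\mathbf Z}$ be the contour of this tree, with $\HH_0=0$ at the distinguished corner, and let $\eta_t=\HH_t-\HH_{t-1}$. For any finite tree $\mathfrak t$ with a distinguished corner at height $r$,
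\begin{equation}\label{eq:mto}
\prob(\text{the subtree of the $r$-th ancestor is $\mathfrak t$, with this corner})=\tfrac12\,\prob(\tau=\mathfrak t).
\end{equation}
The right-hand side does not depend on the corner. Decomposing according to the subtree of the lowest node visited in a time window, we see that $(\eta_t)$ is stationary. The law of $\HH$ is invariant under time reversal, so each $\HH_t$ is symmetric. Finally, given $\eta_1=1$ or given $\eta_1=-1$, the subtree above the edge crossed is a copy of $\tau$. It is independent of the line below this edge, whose slots are again i.i.d.\ with law \eqref{eq:plain}.

\begin{lemma}\label{lem:typ}
W.o.p., $\tau$ has the following properties.
\begin{itemize}[label={$\diamond$}]
\item Every node has at most $\Lambda r$ descendants at distance $r$, for all $r\ge1$. In particular it has at most $\Lambda$ children.
\item The nodes visited at times $t$ and $t'$ are at distance at most $\Lambda\sqrt{|t-t'|}$.
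\end{itemize}
\end{lemma}
\textit{Proof.} For any fixed $c'>0$, \eqref{eq:size} gives $\#\tau\le e^{c'\Lambda}$ w.o.p. Taking $c'$ small, it suffices to consider one node and one $r$, or one pair of times. Since $f(1+y)\le1+y+Cy^2$ for small $y\ge0$, the $r$-th iterate of $f$ at $1+c/r$ is at most $1+2c/r$. Markov's inequality gives the first property.

In the infinite tree, each ancestor independently has probability at least $c/\sqrt t$ of carrying a subtree with more than $t$ nodes on its right. Hence $\HH_0-\min_{[0,t]}\HH\le\Lambda\sqrt t/2$ w.o.p., and by time reversal the same holds for $\HH_t-\min_{[0,t]}\HH$. The distance is the sum of these two quantities. Given $\eta_1=1$, the path $\HH$ starts with the Harris path of $\tau$, whence the second property.\hfill$\Box$

\subsection{Empirical averages}

\begin{lemma}\label{lem:local}
Let $\Theta$ be a function of a labelled tree which only depends on the labels and numbers of children of the nodes of height less than $r\le n^2$. If $|\Theta|\le B$ and $\prob(\Theta(\tau)\ne0)\le p$, then w.o.p.
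$$\Big|\sum_{v\in\tau_n}\Theta(\tau_n[v])-n\,\E[\Theta(\tau)]\Big|\lesssim B\,(\sqrt{nrp}+r).$$
\end{lemma}
\textit{Proof.} For $0\le i<r$, list the $n_i$ nodes of $\tau$ whose height is $i$ modulo $r$ in breadth-first order. By the branching property, the corresponding values $\Theta(\tau[v])$ are the first $n_i$ terms of an i.i.d.\ sequence. By Bernstein's inequality, w.o.p.\ the centered sum of the first $m$ terms is at most $B\sqrt{mp\Lambda}+B\Lambda$ in absolute value, for all $m\le n$ and all $i$. Condition on $\#\tau=n$ and use $\sum_i\sqrt{n_i}\le\sqrt{nr}$.\hfill$\Box$

\begin{corollary}\label{cor:avg}
Let $1\le m\le n$ and $\Psi:\R^m\to[-B,B]$. Set $\Psi_t=\Psi\big((Y_{t+j}-Y_t)_{1\le j\le m}\big)$, and let $\overline\Psi$ be the expectation of $\Psi_0$ when $Y$ is replaced by $\HH+s\zeta$. Then w.o.p.
$$\Big|\frac1{2n}\sum_{t=1}^{2n-1-m}\Psi_t-\overline\Psi\Big|\lesssim B\sqrt{m/n}.$$
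\end{corollary}
\textit{Proof.} Let $r=\lceil\Lambda\sqrt m\rceil+1$. Let $\Theta$ be the sum of $\Psi_t$ over the corners $t$ of height $r$ from which the height moves by less than $r$ during the next $m$ steps. It only depends on nodes of height less than $2r$. By \eqref{eq:mto} and the proof of Lemma \ref{lem:typ}, $(\E[\Theta(\tau)]-2\overline\Psi)/B$ is negligible. The number of corners of height $r$ is at most $3\Lambda r$ w.o.p.\ and has second moment $O(r)$, so we may truncate $\Theta$ at $3\Lambda rB$. Kolmogorov's estimate of the survival probability gives $\prob(\Theta(\tau)\neq0)\le C/r$. The error in Lemma \ref{lem:local} is therefore $\lesssim Br(\sqrt n+r)\lesssim B\sqrt{mn}$. By Lemma \ref{lem:typ}, w.o.p.\ $\sum_v\Theta(\tau_n[v])$ only misses the $\lesssim r^2$ corners of height less than $r$.\hfill$\Box$

\section{Estimation procedure}\label{s:estim}

For $0<z<1$, let $x=x(z)=\E[z^{2\#\tau}]$, which solves $x=z^2f(x)$. Set $y=1-x$ and
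$$\psi(y)=f(1-y)-(1-y)=f_2y^2-f_3y^3+f_4y^4-\cdots.$$
Then $1-z^2=\psi(y)/f(1-y)$. Hence $y$ is an analytic function of $\sqrt{1-z}$ near $0$, and $y\sim\sqrt{2(1-z)/f_2}$.

\subsection{Autocovariance of the steps}

\begin{proposition}\label{prop:cov}
The autocovariances $\gamma(t)=\E[\eta_0\eta_t]$ satisfy
\begin{equation}\label{eq:u}
u(z):=\sum_{t\ge1}\gamma(t)z^t=\frac{z\,(x^2-2x+z^2)}{(1-z)(z+x)^2}.
\end{equation}
For each $l$, the mass $\mu(l)$ is a fixed rational function of $\gamma(1),\dots,\gamma(2l+1)$, whose denominator is a power of $1-\gamma(1)=2\mu(0)$.
\end{proposition}
\textit{Proof.} Number the $2\#\tau$ steps of the Harris path of $\tau$ from $0$, including the initial and the final step. Let $D(z)$ be the expected generating function of their signs. Decomposing at the root gives
$$D=1-\frac xz+z\,\frac{1-f(x)}{1-x}\,D,\qquad\text{that is,}\qquad D=\frac{(z-x)(1-x)}{(1-z)(z+x)}.$$
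We have $\E[\eta_t\mid\eta_0=\pm1]=\pm\gamma(t)$. Given $\eta_0=1$, the path runs around a copy of $\tau$ and then continues independently as it does after a down step. Thus $1+u=D-(x/z)u$, which is \eqref{eq:u}.

With $\chi=x/z^2=\sum_{i\ge0}\prob(\#\tau=i+1)z^{2i}$, equation \eqref{eq:u} reads
$$2\chi=1+z^2\chi^2-(1+z\chi)^2(1-z)\,u/z.$$
By induction, the coefficient of $z^i$ in $\chi$ is a polynomial in $\gamma(1),\dots,\gamma(i+1)$. Finally, $\prob(\#\tau=l+1)$ is $\mu(l)\mu(0)^l$ plus a polynomial in $\mu(0),\dots,\mu(l-1)$.\hfill$\Box$

\subsection{Moments of the filtered path}

For $\varepsilon>0$ and $z=e^{-\varepsilon^2}$, consider the difference of two exponential moving averages,
$$K_j=(1-z)z^j-(1-z^2)z^{2j},\qquad V=\sum_{j\ge0}K_j\HH_j=\sum_{j\ge1}(z^j-z^{2j})\eta_j.$$

\begin{proposition}\label{prop:filter}
For small $\varepsilon$, we have convergent expansions $\varepsilon^2\E[V^2]=\sum_{i\ge0}A_i\varepsilon^i$ and $\varepsilon^3\E[V^3]=\sum_{i\ge0}B_i\varepsilon^i$, where
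$$A_0=\frac1{12f_2},\qquad A_1=\frac{\sqrt2-1}{6\sqrt{f_2}}\Big(\frac{f_3}{f_2^2}-1\Big),\qquad B_2=\frac{\beta f_4}{f_2^{7/2}}+\widetilde B(f_2,f_3).$$
Here $\beta=\frac{\sqrt2}{10}(1+3\sqrt2-3\sqrt3)\ne0$ and $\widetilde B$ is a fixed polynomial in $f_2^{\pm1/2}$ and $f_3$.
\end{proposition}
\textit{Proof.} \textbf{Second moment.} Summing geometric series, we obtain
$$\E[V^2]=\Big(\frac1{1-z^2}-\frac1{1-z^3}\Big)(1+2u(z))-\Big(\frac1{1-z^3}-\frac1{1-z^4}\Big)(1+2u(z^2)).$$
By \eqref{eq:u}, $u=\frac{z(1+z)}{(z+x)^2}\big(y^2f(x)/\psi(y)-1\big)$. Hence $1+2u=1/f_2+(f_3/f_2^2-1)y+O(y^2)$, which gives $A_0$ and $A_1$.

\textbf{Reduction of the third moment.} The polynomial
$$\mathcal P(h_0,h_1,h_2)=\prod_i(3h_i-h_0-h_1-h_2)=2\sum_ih_i^3-3\sum_{i\ne j}h_i^2h_j+12h_0h_1h_2$$
is symmetric and translation invariant. Let
$$\Gamma(z_1,z_2)=\sum_{t_1,t_2\ge1}z_1^{t_1}z_2^{t_2}\,\E[\mathcal P(\HH_0,\HH_{t_1},\HH_{t_1+t_2})].$$
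Since $\sum_jK_j=0$, we have $12V^3=\sum K_{j_0}K_{j_1}K_{j_2}\mathcal P(\HH_{j_0},\HH_{j_1},\HH_{j_2})$. A term with a repeated index is a multiple of the cube of an increment and has mean zero. With $e_i=(-1)^{i+1}(1-z^i)$, it follows that
\begin{equation}\label{eq:V3}
\E[V^3]=\frac12\sum_{i_0,i_1,i_2\in\{1,2\}}\frac{e_{i_0}e_{i_1}e_{i_2}}{1-z^{i_0+i_1+i_2}}\;\Gamma(z^{i_1+i_2},z^{i_2}).
\end{equation}

To compute $\Gamma$, flag the three corners and consider the skeleton they span above their last common ancestor. Label the two inner faces $1$ and $2$, and the rest of the contour $0$. Set $z_0=x_0=1$, $x_i=x(z_i)$ and $y_i=1-x_i$. Square brackets denote divided differences. By \eqref{eq:mto}, the weight of a skeleton is $1/2$ times the product of the following factors.
\begin{itemize}[label={$\diamond$}]
\item A non-plain node with $m$ flags, whose sectors lie in the faces $i_0,\dots,i_j$, contributes $(x^mf)[x_{i_0},\dots,x_{i_j}]$. This is the sum over its slots. For a leaf with one flag, it tends to $2$.
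\item A branch of length $l\ge1$ between the faces $i$ and $j$ contributes $z_iz_jr_{ij}^{l-1}$, where $r_{ij}=z_iz_jf[x_i,x_j]$. Note that $1-r_{ij}=\psi[y_i,y_j]+(1-z_iz_j)f[x_i,x_j]$.
\end{itemize}
There are finitely many shapes, each with at most four branches. After summation over the lengths, a shape with $i$ branches contributes a meromorphic function of $\varepsilon$ which is $O(\varepsilon^{-i-3})$. The prefactor in \eqref{eq:V3} is $O(\varepsilon^4)$, so the expansion exists. Its coefficients are polynomials in $f_2^{\pm1/2},f_3,f_4,\dots$

\textbf{Dependence on $f_4$.} Add $\Delta y^4+O(y^5)$ to $\psi$, at first with $y_1$ and $y_2$ fixed. Each $1-r_{ij}$ changes as $\psi[y_i,y_j]$ does, up to $O(\varepsilon^4)$, and its relative change is $O(\varepsilon^2)$. The factor of a node with $j$ items changes by $O(\varepsilon^{4-j})$. Up to $O(\varepsilon^{-4})$, the change in $\Gamma$ thus comes from three shapes only: the two binary trees and the ternary tree with three flagged leaves. To the same precision, their branch lengths may be treated as exponential variables. The leaf branches have means
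$$a=1/\psi[0,y_1],\qquad b=1/\psi[y_1,y_2],\qquad c=1/\psi[0,y_2].$$
The inner branch has mean $c$ if it carries the first two flags, and $a$ if it carries the last two. The means of $\mathcal P$ for the three shapes are $6Q_1$, $6Q_2$ and $6Q_3$, where
\begin{align*}
Q_1&=2a^3+2b^3-(a+b)(ab+c^2),\qquad Q_2=2c^3+2b^3-(c+b)(cb+a^2),\\
Q_3&=2(a^3+b^3+c^3)-a^2(b+c)-b^2(a+c)-c^2(a+b)+2abc.
\end{align*}
Since $c\,\psi[0,0,y_2]=1/y_2$ and $a\,\psi[0,0,y_1]=1/y_1$, the change in $\Gamma$ equals, up to $O(\varepsilon^{-4})$, the change in
$$\Gamma^*=24\,abc\,\Big\{\psi[0,y_1,y_2]\Big(\frac{Q_1}{y_2}+\frac{Q_2}{y_1}\Big)-\psi[0,0,y_1,y_2]\,Q_3\Big\}.$$
This expression is homogeneous of degree $-5$ in $\psi$. To leading order, it thus suffices to take $\psi=y^2+ey^4$ and to differentiate at $e=0$. At this point $a=1/y_1$, $c=1/y_2$ and $b=ac/(a+c)$, with derivatives $-1/a$, $-1/c$ and $-b(a^{-2}+c^{-2})$. Substitution gives $Q_1/y_2+Q_2/y_1=0$ and
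\begin{align*}
\partial_e\Big(\frac{Q_1}{y_2}+\frac{Q_2}{y_1}\Big)&=\frac{2a^4+2c^4-b^2(a^2+c^2)}{ac}-2ac,\\
\partial_e\big(\psi[0,0,y_1,y_2]\,Q_3\big)=\frac{Q_3}b&=\frac{2a^4+2c^4}{ac}+2b^2-ac.
\end{align*}
The difference of these two lines is $-2ac$. Hence $\Gamma$ changes by
$$-\frac{48\,\Delta}{f_2^6\,y_1^2y_2^2(y_1+y_2)}+O(\varepsilon^{-4}).$$
We have also seen that the component of degree $-7$ of $\Gamma$ in $(y_1,y_2)$ vanishes. Keeping $z_i$ fixed instead of $y_i$ moves $y_i$ by $O(\varepsilon^3)$, and therefore only adds $O(\varepsilon^{-4})$. Insert this in \eqref{eq:V3}, sum over $i_0$ and write $p=i_1+i_2$. The change in $B_2$ is
$$\frac{3\sqrt2\,\Delta}{f_2^{7/2}}\sum_{i_1,i_2\in\{1,2\}}(-1)^p\frac{\sqrt p-\sqrt{i_2}}{(1+p)(2+p)}=\frac{\beta\Delta}{f_2^{7/2}},$$
which gives the stated form of $B_2$.\hfill$\Box$

\subsection{Estimation strategies}\label{ss:strat}

\subsubsection{Estimation of the masses} For $j\ge1$, set
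$$\widehat\gamma(j)=\frac1{2n}\sum_t(Y_{t+1}-Y_t)(Y_{t+j+1}-Y_{t+j})+s^2\one_{j=1}.$$
Sums over $t$ run over all the available indices. We define $\widehat\mu(l)$ by plugging these values into the rational function of Proposition \ref{prop:cov}.

\subsubsection{Estimation of the moments} Fix $\iota>0$ and an integer $J\ge\max(3,1/\iota)$. Let $m=\lceil\Lambda s\rceil$. For each $\varepsilon\in\{i/\sqrt s:1\le i\le J\}$, compute $U_t=\sum_{j=0}^mK_j(Y_{t+j}-Y_t)$ and
\begin{equation}\label{eq:stats}
\varepsilon^2\Big(\frac1{2n}\sum_tU_t^2-s^2\sum_{j\ge0}K_j^2\Big),\qquad\frac{\varepsilon^3}{2n}\sum_tU_t^3.
\end{equation}
Interpolate each of these two families of values by a polynomial in $\varepsilon$ of degree less than $J$, and call the coefficients $\widehat A_i$ and $\widehat B_i$. Solving the triangular system of Proposition \ref{prop:filter} gives estimates of $f_2,f_3,f_4$, hence estimates $\widehat m_2,\widehat m_3,\widehat m_4$ of the moments.

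The estimators $\widehat\mu(l)$ and $\widehat m_k$ are projected on $[0,\log n]$, and set to $0$ when undefined.

\section{Main results}\label{s:main}

In this section, $\kappa$ denotes a large enough absolute constant, which may change from one statement to the next.

\subsection{Rates of convergence}

\begin{theorem}\label{thm:upper}
Let $\mu$ be admissible and fix $l\in\N$ and $\iota>0$. If $n^\iota\le s\le n$, then w.o.p.
$$|\widehat m_k-m_k|\le(\log n)^\kappa\sqrt{\frac{s^{k-1}}n}\quad(k=2,3,4),\qquad|\widehat\mu(l)-\mu(l)|\le(\log n)^\kappa\sqrt{\frac{s^4}n}.$$
\end{theorem}
\textit{Proof.} Here constants may depend on $l$ and $J$. W.o.p., the summands of $\widehat\gamma(j)$ are $\lesssim s^2$, and $|U_t|\lesssim\sqrt s$ by Lemma \ref{lem:typ} and $\sum K_j^2\le C/s$. This holds both for $\tau_n$ and for the stationary path. Truncation at these levels thus has a negligible effect, and Corollary \ref{cor:avg} applies. It first gives $|\widehat\gamma(j)-\gamma(j)|\lesssim s^2/\sqrt n$.

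If $m>n$, the claims are trivial. Otherwise, for the stationary path, $U_0$ is the sum of the centered variable $V$, of an independent Gaussian variable with variance $s^2\sum K_j^2$, and of a remainder with negligible moments. Hence the statistics \eqref{eq:stats} differ from $\varepsilon^2\E[V^2]$ and $\varepsilon^3\E[V^3]$ by $\lesssim\sqrt{s/n}$. Truncating the expansions after $J$ terms costs $O(s^{-J/2})=O(n^{-1/2})$. Inverting a fixed Vandermonde matrix, we get $|\widehat A_i-A_i|+|\widehat B_i-B_i|\lesssim s^{i/2}\sqrt{s/n}$.

Each estimator is a function of these inputs which is smooth near the true value, and $\widehat m_k$ only uses indices $i\le k-2$. This concludes when the bounds on the inputs are below a small constant. Otherwise the claimed bound exceeds $\log n$ and is trivial.\hfill$\Box$

\subsection{Indistinguishable birth distributions}

The lower bounds rest on the following estimate, whose proof is postponed to Section \ref{s:score}.

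\begin{proposition}\label{prop:score}
Let $\mu$ be admissible, $2\le k\le5$, and let $\phi:\N\to[-1,1]$ satisfy
\begin{equation}\label{eq:orth}
\sum_l\mu(l)\phi(l)\,l^i=0\qquad\text{for }0\le i<k.
\end{equation}
For $1\le s\le n$ and any measurable $F$ with $|F|\le1$,
$$\Big|\E\Big[F(Y)\sum_{v\in\tau_n}\phi(\xi_v)\Big]\Big|\lesssim\Delta_k:=\sqrt{\frac n{s^{k-1}}}+\frac1{\sqrt s}.$$
\end{proposition}

\begin{theorem}\label{thm:tv}
Let $2\le k\le5$, and let $\mu$ and $\nu$ be admissible with the same moments of order less than $k$. For large $n$ and $1\le s\le n$,
$$\TV(\prob^{n,s}_\mu,\prob^{n,s}_\nu)\le(\log n)^\kappa\Big(\sqrt{\frac n{s^{k-1}}}+\frac1{\sqrt s}\Big).$$
\end{theorem}
\textit{Proof.} Let $\mu_\theta=(1-\theta)\mu+\theta\nu$. The function $\phi=\theta(1-\theta)(\nu-\mu)/\mu_\theta$, set to $0$ outside the support, is bounded by $1$ and satisfies \eqref{eq:orth} for $\mu_\theta$. The derivative in $\theta$ of $\E_{\mu_\theta}[F(Y)]$ is the covariance of $F(Y)$ and $\sum_v\phi(\xi_v)$, divided by $\theta(1-\theta)$. By Proposition \ref{prop:score},
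\begin{equation}\label{eq:path}
\TV(\prob^{n,s}_{\mu_{\theta_0}},\prob^{n,s}_{\mu_{\theta_1}})\lesssim\Delta_k\int_{\theta_0}^{\theta_1}\frac{{\rm d}\theta}{\theta(1-\theta)}.
\end{equation}
Take $\theta_0=1-\theta_1=n^{-3}$. Coupling $n$ numbers of children and using \eqref{eq:size}, the distance between the conditioned trees for $\mu$ and $\mu_{\theta_0}$ is at most $Cn^{5/2}\theta_0\le C/\sqrt s$. The same holds at the other endpoint.\hfill$\Box$

\begin{corollary}\label{cor:minimax}
Let $\mu$ be admissible with at least six atoms, one of which is $l$. Let $\mathcal T_k(\nu)$ be the $k$-th moment of $\nu$ for $k=2,3,4$, and $\mathcal T_5(\nu)=\nu(l)$. For each $2\le k\le5$, there is a segment $\mathcal M$ of admissible distributions centered at $\mu$ such that, for large $n$, for $1\le s\le n$ and for every estimator $\widehat{\mathcal T}$,
$$\sup_{\nu\in\mathcal M}\prob^{n,s}_\nu\Big(|\widehat{\mathcal T}-\mathcal T_k(\nu)|\ge(\log n)^{-\kappa}\min\big(1,\sqrt{s^{k-1}/n}\big)\Big)\ge\frac14.$$
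\end{corollary}
\textit{Proof.} Let $\dot\mu$ be the signed measure giving the divided difference at $k+1$ atoms, including $l$. It annihilates polynomials of degree less than $k$, and $\mathcal T_k(\dot\mu)\ne0$. Take $\mathcal M=\{\mu+t\dot\mu:|t|\le c\}$. By \eqref{eq:path}, the distance between the laws of $Y$ under $\mu$ and $\mu+t\dot\mu$ is $\lesssim t\Delta_k$ for $0\le t\le c/2$. Le Cam's two-point argument concludes.\hfill$\Box$

Theorem \ref{thm:upper} holds uniformly on $\mathcal M$, so its rates are minimax up to logarithms.

\subsection{The four thresholds}

\begin{theorem}\label{thm:phase}
Let $\mu\ne\nu$ be admissible, let $k\ge2$ be the order of the first moment at which they differ, and let $\alpha=1/(\min(k,5)-1)$. When $n$ goes to infinity,
$$\TV(\prob^{n,s}_\mu,\prob^{n,s}_\nu)\longrightarrow\begin{cases}1&\text{if }s\le n^\alpha(\log n)^{-\kappa},\\0&\text{if }s\ge n^\alpha(\log n)^{\kappa}.\end{cases}$$
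\end{theorem}
\textit{Proof.} The order $k$ exists because admissible distributions are determined by their moments. One can always add noise, so the distance is nonincreasing in $s$ and we only need to consider the two extreme values. The first case follows from Theorem \ref{thm:upper}, applied to $m_k$ if $k\le4$ and to a mass with $\mu(l)\ne\nu(l)$ otherwise. The second follows from Theorem \ref{thm:tv} if $k\ge3$. If $k=2$, the Euclidean norm of the Harris path is w.o.p.\ $O(\Lambda n)=o(s)$, so both laws are close to that of pure noise.\hfill$\Box$

\begin{remark}
The number of fixed points of a uniform permutation of $m$ letters shares exactly its first $m$ moments with the Poisson distribution of mean $1$. The threshold between these two birth distributions is $n^{1/3}$ for $m=3$, and $n^{1/4}$ for every $m\ge4$.
\end{remark}

\begin{remark}
We have not optimized $\kappa$. The behavior inside the logarithmic windows of Theorem \ref{thm:phase} remains open.
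\end{remark}

\section{Proof of Proposition \ref{prop:score}}\label{s:score}

Set
$$R=\lfloor\sqrt s/\Lambda^5\rfloor,\qquad L=\Lambda^6R^2,\qquad\rho=\Lambda^2\sqrt L,$$
so that $\rho\sqrt L\le s/\Lambda^2$. If $R<\Lambda^{20}$, then $s\lesssim1$ and the result follows from Lemma \ref{lem:local} with $r=1$. We thus assume that $R\ge\Lambda^{20}$.

\subsection{Trees with holes}

A \emph{piece} is a finite tree in which some leaves of height $3R$ are declared to be \emph{holes}. The other nodes may have any height. The weight of a piece is the product of $\mu(\xi_v)$ over the nodes which are not holes. Its \emph{boundary} $\bb$ consists of the number $M$ of its corners and of the positions of the holes in $\{1,\dots,M\}$. Let $\mathcal Z$ be the total weight of the pieces with boundary $\bb$, and $\prob_\bb$ the corresponding probability. We write $h_t$ for the height of the $t$-th corner.

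A piece is \emph{tame} if its nodes have at most $\Lambda$ children and if any two corners $t,t'$ are at distance at most $\Lambda^2\sqrt{|t-t'|}$. This event is denoted by $G$. A boundary is \emph{good} if $M\le L$, if there are at most $\Lambda$ holes, and if $\mathcal Z>0$ and $\prob_\bb(G^c)\le n^{-10}$. In this case all heights are at most $\rho$ on $G$.

In the next two subsections we fix a good boundary and a function $\omega:\N\to[0,1]$ supported in $[0,2R)$, and we study
$$S=\sum_v\omega(h(v))\,\phi(\xi_v).$$
We say that $\omega$ is \emph{interior} if it is supported in $[R,2R)$. All estimates are uniform in $\bb$ and $\omega$.

\subsection{Observation of finitely many heights}

For a set $T$ of integers, let $g(T)$ be the minimum of $L$ and of the distances between distinct elements of $T$.

\begin{proposition}\label{prop:key}
Let $T$ be a set of at most $\Lambda$ positions which are not holes, and let $\Phi$ be a function of $(h_t)_{t\in T}$ with $|\Phi|\le1$ on $G$. Then
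$$|\E_\bb[S\,\Phi\,\one_G]|\lesssim g^{-(k-2)/2},$$
where $g=g(T)$ if $\omega$ is interior, and $g=g(T\cup\{0,M+1\})$ in general.
\end{proposition}
\textit{Proof.} We truncate $\Phi$ so that $|\Phi|\le1$ everywhere, and drop $\one_G$. This costs at most $Ln^{-10}\le L^{-3/2}$.

\textbf{Step 1: contexts.} Plant flags at the positions of $T$. Given a piece and a node $v$ of height less than $2R$, take as skeleton the subtree spanned by the root, the flags, the holes and $v$. Holes have no sectors, and they cut the contour as flags do. There are at most $2\Lambda+1$ faces, whose durations $\ell_a$ are fixed by $\bb$ and $T$. If the face $a$ contains $e_a$ steps along the skeleton and $X_a$ slots, these slots carry a forest with $N_a=(\ell_a-e_a)/2$ nodes. The total weight of the pairs (piece, $v$) with a given skeleton and given numbers of slots in the sectors is therefore
\begin{equation}\label{eq:wt}
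\wt=\prod_u\mu(\xi_u)\prod_aq_{N_a}(X_a),
\end{equation}
where $u$ runs over the nodes of the skeleton other than holes. The only constraints on the skeleton are that flags and holes come in the prescribed order, that holes have height $3R$, and that $N_a\in\N$.

The \emph{context} $\mathfrak c$ of the pair consists of the skeleton, the node $v$, and the numbers of slots in all the sectors except those of $v$. It determines $\Phi$, $h(v)$ and the $N_a$'s. From now on, $X_a$ does not count the slots of $v$. Let $\Sigma(\mathfrak c)$ be the sum of $\phi(\xi_v)\,\wt$ over the numbers of slots of $v$. Then
$$\mathcal Z\,|\E_\bb[S\Phi]|\le\sum_{\mathfrak c}|\Sigma(\mathfrak c)|.$$
The contexts which arise from no tame piece contribute at most $Ln^{-10}\mathcal Z$, and we discard them.

Let $j\le2\Lambda$ be the number of items of $v$. Its $j+1$ sectors lie in distinct faces, which we call \emph{adjacent}. Let $\ell_*$ be the shortest of their durations. By tameness, an adjacent face which ends at a hole lasts at least $R^2/\Lambda^4$. If $\omega$ is interior, so does an adjacent face which ends at $1$ or at $M$. In all cases, $g\lesssim\ell_*+2$.

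In any piece, $\lesssim1$ nodes are visited during faces shorter than $\Lambda^{44}$. The contexts with $\ell_*<\Lambda^{44}$ thus contribute $\lesssim\mathcal Z$, and they only exist if $g\lesssim1$. We group the other contexts into classes $\mathcal C_{j,\ell}$, according to $j$ and to the number $\ell=2^i\Lambda^{44}$ such that $\ell\le\ell_*<2\ell$. Fix a class and set
$$d=2\lfloor\sqrt\ell/\Lambda^{20}\rfloor,\qquad\text{so that}\qquad2\Lambda^2\le d\le2R/\Lambda^{17}.$$
Along the skeleton, a face follows at most two geodesics. Tameness gives $e_a\le2\Lambda^2\sqrt{\ell_a}$ and $X_a\le\Lambda(e_a+1)$. Consequently, every face with $\sqrt{\ell_a}\ge\min(\sqrt\ell,R/(6\Lambda^3))$ satisfies
\begin{equation}\label{eq:long}
\sqrt{N_a}\ge\Lambda^{13}d\qquad\text{and}\qquad X_a\le6\Lambda^3\sqrt{N_a}.
\end{equation}
This applies in particular to the adjacent faces. Define
$$\overline\wt(\mathfrak c)=\prod_{u\ne v}\mu(\xi_u)\prod_{a\text{ adjacent}}\frac{X_a+d}{N_a}\,p_{N_a}(X_a)\prod_{a\text{ not adjacent}}q_{N_a}(X_a).$$
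We shall prove that
\begin{equation}\label{eq:two}
|\Sigma(\mathfrak c)|\le C^{j+1}d^{-(k-j)_+}\,\overline\wt(\mathfrak c)\qquad\text{and}\qquad\sum_{\mathfrak c\in\mathcal C_{j,\ell}}\overline\wt(\mathfrak c)\lesssim C^jd^{\,2-j}\mathcal Z.
\end{equation}
In words, each item of $v$ destroys one order of cancellation but makes $v$ rarer by the same factor. Since $d\ge2\Lambda^2$, the sum over $j$ of the resulting bounds is $\lesssim d^{\,2-k}\mathcal Z\lesssim g^{-(k-2)/2}\mathcal Z$. There are $O(\log n)$ values of $\ell$, so \eqref{eq:two} implies the proposition.

\textbf{Step 2: cancellation.} Number the adjacent faces $0,\dots,j$, and let $j'\le j$ be the number of children of $v$ in the skeleton. Up to factors which also appear in $\overline\wt(\mathfrak c)$, the quantity $\Sigma(\mathfrak c)$ equals
$$\sum_{\mathbf i\in\N^{j+1}}(\mu\phi)(j'+|\mathbf i|)\,\Pi(\mathbf i),\qquad\Pi(\mathbf i)=\prod_{a=0}^jq_{N_a}(X_a+i_a).$$
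Let $m=(k-j)_+$. By Newton's formula, $\Pi(\mathbf i)$ is equal to $\sum_{|\alpha|<m}\binom{\mathbf i}\alpha\nabla^\alpha\Pi(0)$ plus a remainder bounded by $|\mathbf i|^m\max|\nabla^\alpha\Pi(\mathbf i')|$, where the maximum is over $|\alpha|=m$ and $\mathbf i'\le\mathbf i$. For every $l\ge0$,
$$\sum_{|\mathbf i|=l-j'}\binom{\mathbf i}\alpha=\binom{l-j'+j}{|\alpha|+j}.$$
If $|\alpha|<m$, this is a polynomial in $l$ of degree less than $k$. By \eqref{eq:orth}, only the remainder contributes. We bound it with \eqref{eq:diff}, which applies by \eqref{eq:long}. The first inequality of \eqref{eq:two} follows, because the exponential moment gives
$$\sum_{\mathbf i}\mu(j'+|\mathbf i|)\,|\mathbf i|^m\prod_a(1+i_a)\le\sum_l\mu(l)(1+l)^5\binom{l+2j+1}{2j+1}\le C^{j+1}.$$

\textbf{Step 3: surgery.} We transform $\mathfrak c\in\mathcal C_{j,\ell}$ into a skeleton with slots everywhere and with a distinguished node $v'$. First, replace $v$ by the following small tree.
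\begin{itemize}[label={$\diamond$}]
\item If $j\le1$, use a single \emph{leg}, that is, a path with $d$ edges. If $j=0$, let $v'$ be its top. If $j=1$, attach the item to its top and let $v'$ be its bottom.
\item If $j\ge2$, use a binary comb with $j-1$ branch nodes and $j$ legs, and let $v'$ be its root. Each of the $j-2$ inner branches has an arbitrary even length in $[d,2d]$. Attach the items, in order, to the tops of the legs.
\end{itemize}
On the interior nodes of each leg and each inner branch, allow any slots whose left total and right total both lie in $[cd,Cd]$. By \eqref{eq:plain} and the law of large numbers, these choices have total weight at least $1/2$ per leg or branch. On each of the $O(j+1)$ other new nodes, fix one bounded configuration of slots with weight at least $c$. The allowed choices of lengths and slots then have total weight at least
\begin{equation}\label{eq:entropy}
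c^{\,j+1}d^{(j-2)_+}.
\end{equation}

The $i$-th item has been raised by an even amount $D_i\le4\Lambda d$, so the heights of the holes must be restored. Fix once and for all $4\Lambda$ disjoint intervals in $(2R,3R)$, each made of $\lfloor R/(5\Lambda)\rfloor$ levels. The skeleton of $\mathfrak c$ has at most $3\Lambda$ flagged or branching nodes, so one of these intervals, say $I$, only contains plain nodes. From each line which crosses $I$ and descends from the $i$-th item, delete the $D_i$ lowest nodes that were in $I$, together with their slots. The holes are back at height $3R$. The heights of the flags have changed by even amounts, so the new values $N_a'$ are integers. No deletion occurs if $j=0$.

We now compare the weights. The modified faces are the adjacent ones and those which border a deleted node. A face of the second kind runs along a line through the whole of $I$. By tameness it has $\sqrt{\ell_a}\ge R/(6\Lambda^3)$, so it satisfies \eqref{eq:long}. It also has $X_a\ge cR/\Lambda^5$, because a tame contour has no monotone run longer than $\Lambda^4$. For every modified face, $N_a'-N_a$ and $X_a'-X_a$ are $O(\Lambda^2d)$. By \eqref{eq:llt} and \eqref{eq:long},
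$$\frac{p_{N_a'}(X_a')}{N_a'}=\big(1+O(\Lambda^{-3})\big)\,\frac{p_{N_a}(X_a)}{N_a}.$$
The deletion removes a fraction $O(\Lambda^{-10})$ of the slots of a face, and every adjacent face gains at least $cd$ slots. Thus $X_a'\ge c(X_a+d)$ for the adjacent faces and $X'_a\ge(1-O(\Lambda^{-10}))X_a$ for the others. There are at most $2\Lambda+1$ faces, so the weight $\wt'$ of the result satisfies
\begin{equation}\label{eq:compare}
\overline\wt(\mathfrak c)\prod_{u\text{ new}}\mu(\xi_u)\le C^{j+1}\,\wt'\prod_{u\text{ deleted}}\mu(\xi_u).
\end{equation}

Given $j$, $d$, $I$ and the result with its node $v'$, one can read off the inserted tree and the $D_i$'s. One thus recovers the choices made and the context $\mathfrak c$, except for the slots of the deleted nodes. By \eqref{eq:plain}, the last product in \eqref{eq:compare} has sum at most $1$ over these slots. Summing \eqref{eq:compare} over contexts and choices, and using \eqref{eq:wt} and \eqref{eq:entropy}, we get
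$$d^{(j-2)_+}\sum_{\mathfrak c\in\mathcal C_{j,\ell}}\overline\wt(\mathfrak c)\le C^{j+1}\,4\Lambda\,n_j\,\mathcal Z,$$
where $n_j$ bounds the number of possible positions of $v'$ in a given flagged piece.

If $j=0$, then $v'$ is visited during a face of duration less than $2\ell$, so $n_0\lesssim d^2$. If $j\ge1$, the skeleton is spanned by the root, the flags and the holes alone. For $j=1$, the node $v'$ lies on a face with $O(\Lambda^2\sqrt\ell)$ steps along this skeleton, so $n_1\lesssim d$. For $j\ge2$, it is a branch node of this skeleton, so $n_j\le2\Lambda$. This proves the second inequality of \eqref{eq:two}.\hfill$\Box$

\subsection{Observation of a noisy piece}

Set $\delta=L^{-(k-2)/2}$ if $\omega$ is interior, and $\delta=L^{-\min(k-2,1)/2}$ otherwise. Let $\mathcal D$ be the set of positions which are not holes. For $\mathbf t\in\mathcal D^p$, let $a_p(\mathbf t)=\E_\bb[S\,h_{t_1}\cdots h_{t_p}\one_G]$. The restriction $k\le5$ comes from the next lemma.

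\begin{lemma}\label{lem:chaos}
Uniformly in $0\le p\le\Lambda$, we have $\|a_p\|_{\ell^2}\lesssim\delta\,(\rho\sqrt L)^p$.
\end{lemma}
\textit{Proof.} For $k=2$, this is immediate from Proposition \ref{prop:key}. Let $k\ge3$. For general $\omega$, the proposition gives $a_p(\mathbf t)^2\lesssim\rho^{2p}/g$. At most $Cp^2rL^{p-1}$ tuples have $g\le r\le M$, and the claim follows by summing over dyadic values of $r$. In the remaining case $g>M$ we have $p=0$, and the bound is $\lesssim M^{-1/2}$. Non-interior $\omega$ will only be used with $M\ge R^2/\Lambda^4$, which we assume here and in Lemma \ref{lem:w}.

Suppose now that $\omega$ is interior. Sort the entries of $\mathbf t$ and let $g_1\le g_2\le g_3$ be the three smallest gaps between consecutive entries. Zero gaps are counted as $1$, and missing gaps as $L$. We claim that
\begin{equation}\label{eq:gaps}
|a_p(\mathbf t)|\lesssim\rho^p\sum_{i=1}^3(g_i/L)^{(3-i)/2}\,g_i^{-(k-2)/2}.
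\end{equation}
For the closest pair $t,t'$, write
$$h_th_{t'}=\tfrac12h_t^2+\tfrac12h_{t'}^2-\tfrac12(h_t-h_{t'})^2.$$
The last term vanishes if $t=t'$, and is at most $\rho^2g_1/L$ on $G$. By Proposition \ref{prop:key}, it produces the term $i=1$. The other two terms give monomials in a list of $p-1$ times. In each of them, replace one time of the closest pair by the other. If these times differ, their distance $g'$ is at least $g_2$, and the monomial changes by at most $2\rho^p\sqrt{g'/L}$ on $G$. Since $k\ge3$, this produces the term $i=2$. In the remaining monomials, distinct times are at least $g_3$ apart, which produces the term $i=3$. If $p\le2$, the procedure simply stops earlier.

At most $L^p(Cp^2r/L)^i$ tuples have $g_i\le r<L$. Squaring \eqref{eq:gaps} and summing over dyadic values of $r\le L$, we get
$$\|a_p\|_{\ell^2}^2\lesssim(\rho^2L)^p\,L^{-3}\sum_rr^{5-k}\lesssim(\rho^2L)^p\,L^{-(k-2)},$$
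because $k\le5$.\hfill$\Box$

Let $h=(h_t)_{t\in\mathcal D}$. For $y\in\R^{\mathcal D}$, define
$$\mathcal L(y)=\exp\Big(\frac{\langle h,y\rangle}{s^2}-\frac{|h|^2}{2s^2}\Big),\qquad w(\bb,y)=\frac{\E_\bb[S\one_G\,\mathcal L(y)]}{\E_\bb[\mathcal L(y)]}.$$
Thus $w(\bb,y)$ is the conditional expectation of $S\one_G$ given $h+s\zeta=y$, and $|w|\le L$. We set $w=0$ for boundaries which are not good.

\begin{lemma}\label{lem:w}
If $h^*$ is the vector of heights of a tame piece with boundary $\bb$, then $|w(\bb,h^*+s\zeta)|\lesssim\delta$ w.o.p.
\end{lemma}
\textit{Proof.} Tame pieces satisfy $|h|\le\rho\sqrt L\le s/\Lambda^2$. The density of $h^*+s\zeta$ with respect to $s\zeta$ thus has a bounded second moment. By the Cauchy-Schwarz inequality, it is enough to consider $y=s\zeta$.

The component of the numerator in the $p$-th Wiener chaos has $\mathbf L^2$-norm $\|a_p\|_{\ell^2}/(s^p\sqrt{p!})$. This is $\lesssim\delta\Lambda^{-2p}$ for $p\le\Lambda$ by Lemma \ref{lem:chaos}, and at most $L\Lambda^{-2p}$ for all $p$. By hypercontractivity \cite[Chapter 5]{Ja}, the $\mathbf L^q$-norm on this chaos is at most $(q-1)^{p/2}$ times the $\mathbf L^2$-norm, for $q\ge2$. The numerator therefore has $\mathbf L^\Lambda$-norm $\lesssim\delta$. By Markov's inequality, it is $\lesssim\delta$ with probability at least $1-e^{-\Lambda}$.

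By Jensen's inequality, the denominator is at least $\frac12\exp\big(\langle\E_\bb[h\mid G],\zeta\rangle/s-\frac12\big)$. This is bounded from below w.o.p.\hfill$\Box$

\subsection{Cutting the tree into pieces}

We need a way of cutting under which a piece has exactly the law $\prob_\bb$ given everything else. Random marks achieve this on an event whose probability depends on the tree. The following extrapolation removes the resulting bias. Let $\lambda_0=1/(10\Lambda R^2)$.

\begin{lemma}\label{lem:extra}
There is a signed measure $\varpi$ on $[\lambda_0/(4\Lambda^2),\lambda_0]$, with at most $\Lambda+2$ atoms and total variation at most $2$, such that
$$\Big|\int(1-\lambda)^N\varpi({\rm d}\lambda)-1\Big|\le2^{-\Lambda}\qquad\text{for all integers }0\le N\le5\Lambda R^2.$$
\end{lemma}
\textit{Proof.} Let $P$ be a polynomial of degree at most $\Lambda$. By the Markov brothers' inequality, $\|P'\|_\infty\le2\Lambda^2\|P\|_\infty/\lambda_0$ on $[0,\lambda_0]$. Hence $|P(0)|$ is at most twice the supremum of $|P|$ on $[\lambda_0/(4\Lambda^2),\lambda_0]$. The Hahn-Banach and Carath\'eodory theorems give a measure $\varpi$ of the stated form with $\int P\,{\rm d}\varpi=P(0)$ for all such $P$. Finally, $(1-\lambda)^N$ differs from its Taylor polynomial of degree $\Lambda$ by at most $(N\lambda_0)^{\Lambda+1}\le2^{-\Lambda-1}$.\hfill$\Box$

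Add an independent uniform variable on $[0,1]$ to each label. For an atom $\lambda$ of $\varpi$, a node is \emph{marked} if this variable is at most $\lambda$. In a labelled tree, let $\mathcal A_\lambda$ be the event that no node of height less than $3R$ is marked. On this event, declare as holes the nodes of height $3R$ whose subtree contains a mark, and remove their strict descendants. This gives a piece with boundary $\bb_\lambda$ and noisy heights $y_\lambda=h+s\zeta$. Define
$$W=\int\one_{\mathcal A_\lambda}\,w(\bb_\lambda,y_\lambda)\,\varpi({\rm d}\lambda).$$

\textbf{Conditional law of the piece.} The event $\mathcal A_\lambda$ occurs with a prescribed piece exactly when the nodes of the piece other than holes are unmarked and the subtree of each hole contains a mark. The probability of this only depends on the boundary and on these subtrees. Given $\mathcal A_\lambda$, $\bb_\lambda$ and the subtrees of the holes, the piece of $\tau$ thus has law $\prob_{\bb_\lambda}$. The same is true for the piece of $\tau_n[o]$, for a node $o$ with a given Ulam-Harris address, if we also condition on the tree outside $\tau_n[o]$. Moreover, replacing the piece by another one with the same boundary leaves the Harris path unchanged outside the times corresponding to $\mathcal D$. It follows that
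\begin{equation}\label{eq:resample}
\E\big[F(Y)\one_{\mathcal A_\lambda}\one_{\{\bb_\lambda\text{ good}\}}\,S\,\one_G\big]=\E\big[F(Y)\one_{\mathcal A_\lambda}\,w(\bb_\lambda,y_\lambda)\big],
\end{equation}
where everything except $F(Y)$ is computed in $\tau_n[o]$, and is zero if $o\notin\tau_n$.

\textbf{Typical pieces.} We show that in $\tau$, w.o.p., the piece is tame and its boundary is good whenever $\mathcal A_\lambda$ occurs. By Lemma \ref{lem:typ}, there are at most $3\Lambda R$ nodes of height $3R$. By \eqref{eq:size}, their subtrees independently contain a mark with probability at most $C\sqrt\lambda$. The number of holes is thus dominated by a binomial variable with mean $O(\sqrt\Lambda)$, and is at most $\Lambda$ w.o.p.

Next, w.o.p.\ every run of unmarked nodes in depth-first order has length at most $\Lambda/\lambda\le40\Lambda^4R^2$. Apart from its holes, the piece consists of at most $\Lambda+1$ such runs, so $M\le L$. Tameness follows from Lemma \ref{lem:typ}, applied between consecutive holes. Finally, by the conditional law and Markov's inequality, the event that $\mathcal A_\lambda$ occurs with $\prob_{\bb_\lambda}(G^c)>n^{-10}$ has probability at most $n^{10}\prob(\mathcal A_\lambda\cap G^c)$, which is negligible.

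\textbf{Replacing $S$ by $W$.} Given the tree and the noise, $\mathcal A_\lambda$ has probability $(1-\lambda)^N$, where $N$ is the number of nodes of height less than $3R$. By Lemma \ref{lem:typ}, $N\le5\Lambda R^2$ w.o.p. Integrating \eqref{eq:resample} against $\varpi$ and using Lemma \ref{lem:extra}, we find that
\begin{equation}\label{eq:replace}
\sum_o\Big|\E\big[F(Y)\one_{o\in\tau_n}\big(S(\tau_n[o])-W(\tau_n[o])\big)\big]\Big|\quad\text{is negligible.}
\end{equation}
The same argument applies to $\tau$ with $F=1$, because $|S|\le N$ and $\E[N^2]\le CR^3$. Since $\E[S(\tau)]=0$ by \eqref{eq:orth}, the expectation $\E[W(\tau)]$ is negligible.

\textbf{Conclusion.} Let $S_1,W_1$ be associated with the interior function $\omega_1=\one_{[R,2R)}$. Let $S_0,W_0$ be associated with $\omega_0(h)=1-\min(R,(h-R+1)_+)/R$. Counting the ancestors of each node at a distance in $[R,2R)$ gives
\begin{equation}\label{eq:split}
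\sum_{v\in\tau_n}\phi(\xi_v)=S_0(\tau_n)+\frac1R\sum_{o\in\tau_n}S_1(\tau_n[o]).
\end{equation}
By \eqref{eq:replace}, we may replace $S_0$ and $S_1$ by $W_0$ and $W_1$ when integrating against $F(Y)$.

The piece at the root of $\tau_n$ either is the whole tree or has a hole. If it is tame, then $M\ge R^2/\Lambda^4$ in both cases, as required in Lemma \ref{lem:chaos}. Lemma \ref{lem:w} gives $|W_0(\tau_n)|\lesssim s^{-\min(k-2,1)/2}\le\Delta_k$ w.o.p.

Similarly, $|W_1(\tau)|\le B$ w.o.p., for some deterministic $B\lesssim R^{-(k-2)}$. Let $\Theta(\tau)$ be the value of $W_1$ on the tree $\tau$ cut at height $2\rho$, projected on $[-B,B]$. W.o.p., each piece has height at most $\rho$. Also, the subtree of each hole has a mark among its first $L$ nodes, hence below height $3R+\Lambda\sqrt{2L}<2\rho$. Cutting then leaves the pieces unchanged, so that $\Theta(\tau)=W_1(\tau)$ w.o.p. In particular, $\E[\Theta(\tau)]$ is negligible.

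If $\Theta(\tau)\ne0$, some tame piece with at most $\#\tau$ nodes reaches height $R$, so $\#\tau\ge R^2/(2\Lambda^4)$. By \eqref{eq:size}, this has probability $\lesssim1/R$. Lemma \ref{lem:local} with $r=2\rho+1\lesssim R$ now shows that w.o.p.
$$\frac1R\Big|\sum_{o\in\tau_n}W_1(\tau_n[o])\Big|\lesssim R^{-(k-1)}(\sqrt n+R)\lesssim\sqrt{\frac n{s^{k-1}}},$$
where we used $R\le\sqrt n$. Since $|W_0|,|W_1|\le2L$, the exceptional events have a negligible contribution. Together with \eqref{eq:split}, this proves Proposition \ref{prop:score}.\hfill$\Box$

\begin{thebibliography}{99}
\bibitem{Al91} D.~Aldous. Asymptotic fringe distributions for general families of random trees. \emph{Ann. Appl. Probab.} 1 (1991).
\bibitem{Al93} D.~Aldous. The continuum random tree III. \emph{Ann. Probab.} 21 (1993).
\bibitem{AGH} R.~Aza\"{\i}s, A.~Genadot and B.~Henry. Inference for conditioned Galton-Watson trees from their Harris path. arXiv:1609.01057.
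\bibitem{BKDRB} K.~Bharath, P.~Kambadur, D.~K.~Dey, A.~Rao and V.~Baladandayuthapani. Statistical tests for large tree-structured data. \emph{J. Amer. Statist. Assoc.} 112 (2017).
\bibitem{BHK} P.~Braunsteins, S.~Hautphenne and J.~Kerlidis. Existence and non-existence of consistent estimators in supercritical controlled branching processes. arXiv:2504.03389.
\bibitem{CL} T.~T.~Cai and M.~G.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39 (2011).
\bibitem{Du} C.~Duval. When is it no longer possible to estimate a compound Poisson process? \emph{Electron. J. Stat.} 8 (2014).
\bibitem{DH} C.~Duval and M.~Hoffmann. Statistical inference across time scales. \emph{Electron. J. Stat.} 5 (2011).
\bibitem{Dw} M.~Dwass. The total progeny in a branching process and a related random walk. \emph{J. Appl. Probab.} 6 (1969).
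\bibitem{Gi} B.~Gittenberger. On the contour of random trees. \emph{SIAM J. Discrete Math.} 12 (1999).
\bibitem{GJ} A.~Gloter and J.~Jacod. Diffusions with measurement errors, I and II. \emph{ESAIM Probab. Stat.} 5 (2001).
\bibitem{JLMPV} J.~Jacod, Y.~Li, P.~A.~Mykland, M.~Podolskij and M.~Vetter. Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.} 119 (2009).
\bibitem{Ja} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113 (1999).
\bibitem{Lo} R.~Lockhart. On the non-existence of consistent estimates in Galton-Watson processes. \emph{J. Appl. Probab.} 19 (1982).
\bibitem{MM} J.-F.~Marckert and A.~Mokkadem. The depth first processes of Galton-Watson trees converge to the same Brownian excursion. \emph{Ann. Probab.} 31 (2003).
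\bibitem{Re} M.~Rei\ss. Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Ann. Statist.} 39 (2011).
\bibitem{Zh} L.~Zhang. Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. \emph{Bernoulli} 12 (2006).
\end{thebibliography}

\end{document}
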